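# Rate of the Penalty Method for Polynomial Two-Level Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-level variational inequality with monotone polynomial mappings of degree at most $d$ over a polyhedron in $R^n$ is considered. If its solution set is non-empty and bounded, all solutions of the penalized problem are shown to lie within $O(\varepsilon^{1/N})$ of that set, where $N=2(d+1)d^{(n-1)/2}$ for odd $n$ and $N=(d+1)^2d^{n/2-1}$ for even $n$. Neither strict monotonicity nor a growth condition is assumed. The rate follows from an error bound over polytopes whose exponent $1/N$ is best possible for all $n\ge2$, $d\ge1$. For exact solutions of the penalized problem and $d\ge2$, the exponent is best possible up to a factor tending to one as $n\to\infty$.

**Keywords:** Two-level variational inequality, monotone polynomial mapping, penalty method, error bound

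## 1. Introduction

An equilibrium model often has many solutions, and the choice among them can be described by a second variational inequality posed over the solution set of the first. V.V. Kalashnikov and N.I. Kalashnikova [1] replaced such a problem, with mappings $G$ at the lower level and $F$ at the upper level, by one variational inequality for $G+\varepsilon F$. Their main result ([1], Proposition 2) concerns a continuous monotone $G$ satisfying a recession condition and a continuous strictly monotone $F$. It states that the penalized solution tends to the two-level solution as $\varepsilon\to0$, but gives no rate.

The method was extended to pseudo-monotone equilibrium problems by B.V. Dinh and L.D. Muu [2], and to a merely monotone upper level over a compact set by L. Lampariello, G. Priori and S. Sagratella [3]. Recent papers [4]–[6] estimate gap functions and residuals for its iterative versions. To pass from these quantities to distances, one postulates a growth property such as weak sharpness. For polynomial data, some Hölder error bound always holds (cf. Z.-Q. Luo and J.-S. Pang [7]), and explicit exponents for polynomial systems and complementarity problems were found by G. Li, B.S. Mordukhovich and T.S. Pham [8]. However, an argument that ignores monotonicity cannot give an exponent above $d^{-n}$, even for one level. Indeed, the mapping $(x_2-x_1^d,\dots,x_n-x_{n-1}^d,x_n^d)$ vanishes only at the origin and has norm $t^{d^n}$ at $(t,t^d,\dots,t^{d^{n-1}})$; cf. J. Kollár [9].

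We show that for monotone polynomial mappings of degree at most $d$ over a polytope, the number $d^n$ can be replaced, for both levels together, by

$$N=N(n,d)=\begin{cases}2(d+1)\,d^{(n-1)/2},& n\text{ odd},\\ (d+1)^2\,d^{\,n/2-1},& n\text{ even}.\end{cases}\tag{1}$$

To our knowledge, no bound of order $d^{n/2}$ was known even for a single monotone polynomial variational inequality with $d\ge2$.

Section 2 proves the error bound. Section 3 contains the main result, Proposition 3. It extends the convergence theorem of [1] to continuous monotone problems with a non-empty bounded solution set, and gives the rate $O(\varepsilon^{1/N})$ for polynomial mappings over a polyhedron. Section 4 examines sharpness.

## 2. Error Bound Theorem

Fix an integer $d\ge1$. From now on, *polynomial* means polynomial of degree at most $d$, and a *polytope* is a non-empty bounded polyhedron. Define a non-decreasing sequence by

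$$M_0=2,\qquad M_1=d+1,\qquad M_{m+2}=dM_m,\tag{2}$$

so that $N=(d+1)M_{n-1}$. We write $A\lesssim B$ if $A\le CB$ with a constant $C$ depending only on the problem data. We often use that $t^a\lesssim t^b$ for $a\ge b>0$ and bounded $t\ge0$.

For a continuous monotone mapping $\Phi$ on a closed convex set $Y$, put

$$\mathrm{Sol}(\Phi,Y)=\{z\in Y:\ (y-z)^{\mathrm T}\Phi(z)\ge0\quad\forall y\in Y\}.$$

This set is closed and convex, and it is non-empty if $Y$ is non-empty and compact [10]. In the latter case, consider the gap functions

$$g_{\Phi,Y}(x)=\max_{y\in Y}\,(x-y)^{\mathrm T}\Phi(x),\qquad \psi_{\Phi,Y}(x)=\max_{y\in Y}\,(x-y)^{\mathrm T}\Phi(y).\tag{3}$$

The function $\psi$ is convex. If $\Phi$ is Lipschitz, then so is $g$, and

$$0\le\psi(x)\le g(x)\lesssim\psi(x)^{1/2}\qquad\forall x\in Y.\tag{4}$$

Indeed, testing $\psi$ with the points $x+t(y-x)$ gives $g(x)\le\psi(x)/t+Ct$ for $0<t\le1$. Thus both functions vanish on $Y$ exactly at the solutions.

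We also use Hoffman's bound [10]: if a finite system of affine equations and inequalities is solvable in a polytope, then the distance from a point of the polytope to the solutions in it is at most a constant times the largest violation.

A *convex system* consists of a polytope $P$ and a finite, possibly empty, family of polynomials $h_j$ convex on $P$. Its solution set is $\{x\in P:h_j(x)\le0\ \forall j\}$. Its *size* is

$$\dim P+\dim\mathrm{span}\{h_j|_P\}.$$

The system is *regular* if all $h_j$ are negative at some common point of $P$.

**PROPOSITION 1** *Let $X$ be a polytope of dimension at most $n$, let $G$ be a polynomial mapping monotone on $X$, and put $Z=\mathrm{Sol}(G,X)$. Then there is $m\in\{0,\dots,n\}$ such that*

$$\mathrm{dist}(x,Z)\lesssim\psi_{G,X}(x)^{1/M_m}\qquad\forall x\in X,\tag{5}$$

*and $Z$ is the solution set of a regular convex system of size at most $n-m$ whose polytope lies in $X$. In particular, (5) holds with the exponent $1/M_n$.*

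*If $G$ is monotone on an open convex set containing $X$, then $Z$ is a polytope and (5) holds with the exponent $1/(d+1)$.*

The proof needs three lemmas. The first two are versions of known results on convex polynomials [11], [12] and of the reduction argument of T. Wang and J.-S. Pang [13] and J.F. Sturm [14]. We prove them because convexity is available only on $P$, and because we must keep track of the size.

**LEMMA 1** *Let a polynomial $h$ be convex and non-negative on a polytope $P$, and let $P_0=\{x\in P:h(x)=0\}$ be non-empty. Then $P_0=P\cap\mathrm{aff}\,P_0$, and $\mathrm{dist}(x,P_0)\lesssim h(x)^{1/d}$ on $P$.*

**Proof:** The set $P_0$ is convex, and a polynomial vanishing on it vanishes on its affine hull. This gives the first assertion.

For $x\in P\setminus P_0$, write $x=(1-t)z+ty$ with $z\in P_0$, $y\in P$ and the least possible $t\in(0,1]$. The face of $P$ containing $y$ in its relative interior does not meet $P_0$. Otherwise $y=(1-s)z'+sy'$ with $z'\in P_0$, $y'\in P$, $0<s<1$, and $t$ could be replaced by $ts$. As there are finitely many faces, $h(y)\ge c>0$ with $c$ independent of $x$.

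The polynomial $\varphi(s)=h(z+s(y-z))$ is non-negative and non-decreasing on $[0,1]$. Hence $s\mapsto\varphi(ts)$ is bounded there by $\varphi(t)=h(x)$, and its coefficients are $O(h(x))$ by equivalence of norms. Evaluating it at $s=1/t$, we get $c\le\varphi(1)\lesssim t^{-d}h(x)$. It remains to note that $\mathrm{dist}(x,P_0)\le t\,\mathrm{diam}\,P$. ■

**LEMMA 2** *Let a convex system $(P,\{h_j\})$ of size $k$ have a non-empty solution set $Y$, and put $v(x)=\max\{0,\max_jh_j(x)\}$. Then there is an integer $s\ge0$ such that $\mathrm{dist}(x,Y)\lesssim v(x)^{1/d^s}$ on $P$, and $Y$ is the solution set of a regular convex system of size at most $k-2s$ whose polytope lies in $P$.*

**Proof:** We use induction on $k$. Discard the $h_j$ that vanish identically on $P$. Suppose first that the remaining system is regular, as it is for $k=0$. Take $\hat x\in P$ with $h_j(\hat x)\le-\sigma<0$ for all $j$. Then $x+t(\hat x-x)\in Y$ for $t=v(x)/(v(x)+\sigma)$, so $s=0$ is suitable.

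Otherwise, some convex combination $h=\sum\lambda_jh_j$ is non-negative on $P$ ([15], Theorem 21.1), and $h\le v$. There are two cases.

- If $h\not\equiv0$ on $P$, let $P_0$ be its zero set in $P$, and apply Lemma 1.
- If $h\equiv0$ on $P$, choose $j$ with $\lambda_j>0$. The identity $\lambda_jh_j=-\sum_{i\ne j}\lambda_ih_i$ shows that $h_j$ is affine on $P$ and that $|h_j|\lesssim v$. Let $P_0$ be the zero set of $h_j$ in $P$, and apply Hoffman's bound.

In both cases $P_0$ is a polytope containing $Y$, and $\mathrm{dist}(x,P_0)\lesssim v(x)^{1/d}$. A non-zero element of $\mathrm{span}\{h_j|_P\}$ vanishes on $P_0$. Therefore, on passing to $P_0$, both terms of the size decrease.

The projection $x_0$ of $x$ onto $P_0$ satisfies $v(x_0)\lesssim v(x)+\|x-x_0\|\lesssim v(x)^{1/d}$. The induction hypothesis for $(P_0,\{h_j\})$ now gives the result, with $s$ increased by one. ■

The next lemma assigns weights to linear coordinates, in the spirit of the normal form of H. Schulz [16] for convex functions of finite type. It uses two standard facts [17], [18]. A semialgebraic family of non-empty sets has a semialgebraic selection. A bounded semialgebraic function of $\delta>0$ has a Puiseux expansion at zero with non-negative exponents.

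**LEMMA 3** *In Proposition 1, suppose that $X\subset R^n$ has non-empty interior and that $0\in Z$. Write $\psi=\psi_{G,X}$. There are a basis $e_1,\dots,e_n$ and weights $a_i\in[0,1]$ such that, in the coordinates $x=\sum x_ie_i$,*

$$|x_i|\lesssim\psi(x)^{a_i}\qquad\forall x\in X,\quad\text{whenever }a_i>0,\tag{6}$$

*and every monomial $x^\alpha$ occurring in $G_i=e_i^{\mathrm T}G$ satisfies*

$$a_i+\sum_j\alpha_ja_j\ge1.\tag{7}$$

**Proof:** For $0<\delta\le1$, consider the convex sets

$$Z_\delta=\{x\in X:\psi(x)\le\delta\},\qquad K_\delta=Z_\delta-Z_\delta.$$

They form semialgebraic families, and $Z_\delta\subset K_\delta$. Since $\psi$ is convex and $\psi(0)=0$, we have $c\delta X\subset Z_\delta$ for some $c>0$. Thus $K_\delta$ contains a ball about the origin of radius proportional to $\delta$.

It follows that, for $u\ne0$, the semialgebraic function $\delta\mapsto\max\{t:tu\in K_\delta\}$ has exact order $\delta^{a(u)}$ with $a(u)\in[0,1]$. As $K_\delta$ is convex and symmetric, the sets $V_a=\{0\}\cup\{u:a(u)\le a\}$ are nested subspaces. Choose a basis adapted to them and put $a_i=a(e_i)$, so that $V_a=\mathrm{span}\{e_i:a_i\le a\}$. The box $B_\delta=\{x:|x_i|\le\delta^{a_i}\ \forall i\}$ then lies in $CK_\delta$.

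We claim that $Z_\delta\subset CB_\delta$. Fix $i$, and select semialgebraically a point $x(\delta)\in Z_\delta$ maximizing $|x_i|$. For small $\delta$,

$$x(\delta)=\sum_{j=1}^r\delta^{\beta_j}u_j+O(\delta),\qquad0\le\beta_1<\dots<\beta_r<1.$$

The points $x(2^{-l}\delta)$ belong to $K_\delta$, and the remainders belong to $CK_\delta$. Hence

$$\sum_{j=1}^r2^{-l\beta_j}\,\delta^{\beta_j}u_j\in CK_\delta,\qquad l=0,\dots,r-1.$$

The Vandermonde matrix $(2^{-l\beta_j})$ is invertible and independent of $\delta$. So $\delta^{\beta_j}u_j\in C'K_\delta$, that is, $u_j\in V_{\beta_j}$. The $i$-th coordinate of $u_j$ therefore vanishes unless $\beta_j\ge a_i$, and $x_i(\delta)=O(\delta^{a_i})$. This proves the claim, and with it (6).

If $y_\delta$ is the centroid of $Z_\delta$, then $K_\delta\subset(n+1)(Z_\delta-y_\delta)$, as for every convex body [19]. Hence $y_\delta+2\rho B_\delta\subset Z_\delta$ for a fixed $\rho>0$. For $y\in y_\delta+\rho B_\delta$, both points $x=y\pm\rho\delta^{a_i}e_i$ lie in $Z_\delta$, and so

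$$\pm\rho\,\delta^{a_i}G_i(y)=(x-y)^{\mathrm T}G(y)\le\psi(x)\le\delta.$$

Thus the polynomial $\xi\mapsto\delta^{a_i-1}G_i(\delta^{a_1}\xi_1,\dots,\delta^{a_n}\xi_n)$ is bounded by $1/\rho$ on a cube of side $2\rho$. By the claim, the center of this cube stays bounded as $\delta\to0$. The coefficients of the polynomial are therefore bounded too, which is (7). ■

**Proof of Proposition 1:** The case of a single point is trivial. Translate a point of $Z$ to the origin, restrict the problem to the linear hull of $X$, and project $G$ onto that hull. This does not change the gap functions, so we may assume that $\dim X=n$ and that Lemma 3 applies. Put

$$I_0=\{i:a_i<1/(2d)\},\qquad J=\{i:1/(2d)\le a_i<1/2\}.$$

Define an index set $I$ and a number $\kappa$ as follows.

- If $a_i<1/(d+1)$ for all $i\in J$, take $I=I_0\cup J$ and $\kappa=0$.
- Otherwise, take $I=I_0$ and $\kappa=\min\{|J|,2\}$.

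Since $M_0=2$, $M_1=d+1$ and $M_2=2d$, we have $a_i\ge1/M_\kappa$ for all $i\notin I$. Let $V=\mathrm{span}\{e_i:i\in I\}$ and $P=X\cap V$. By (6) and Hoffman's bound,

$$\mathrm{dist}(x,P)\lesssim\psi(x)^{1/M_\kappa}\qquad\forall x\in X.\tag{8}$$

In particular, $Z\subset P$.

Let $i\in I_0\cup J$, and let a monomial $x^\alpha$ of degree at most $d$ involve only coordinates from $I$. The left side of (7) is less than $(d+1)/(d+1)$ in the first case, and less than $1/2+d/(2d)$ in the second. Hence $G_i$ vanishes on $V$. It follows that

$$u^{\mathrm T}G(x)=0\qquad\forall u,x\in V,\tag{9}$$

and that the functions $y^{\mathrm T}G|_V$, $y\in R^n$, span a space of dimension at most $n-\dim V-\kappa$.

Next we show that $y^{\mathrm T}G$ is concave on $P$ for every $y\in X$. Let $x$ be the midpoint of $x',x''\in P$, and put $x_t=x+t(y-x)$ for small $t>0$. Monotonicity and (9) give

$$(x_t-x')^{\mathrm T}G(x_t)\ge(x_t-x')^{\mathrm T}G(x')=t\,y^{\mathrm T}G(x'),$$

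and likewise for $x''$. Average the two inequalities, divide by $t$, and let $t\to0$. Using (9) once more, we obtain

$$y^{\mathrm T}G(x)\ge\tfrac12\,y^{\mathrm T}G(x')+\tfrac12\,y^{\mathrm T}G(x'').\tag{10}$$

Now let $y_j$ be the vertices of $X$, and put $h_j=-y_j^{\mathrm T}G$. Then $(P,\{h_j\})$ is a convex system of size at most $n-\kappa$. By (9), $\max_jh_j=g_{G,X}$ on $P$, so its solution set is $Z$.

If $\bar x$ is the projection of $x\in X$ onto $P$, then (4) and (8) yield

$$g_{G,X}(\bar x)\lesssim\psi(x)^{1/2}+\|x-\bar x\|\lesssim\psi(x)^{1/M_\kappa}.$$

Apply Lemma 2 and put $m=\kappa+2s$. Since $d^sM_\kappa=M_m$, we get (5) and a regular system of size at most $n-m$. A size is non-negative, so $m\le n$.

Finally, suppose that $G$ is monotone on an open convex set containing $X$. Take instead $I=\{i:a_i<1/(d+1)\}$. Then (9) holds, and so does (8) with the exponent $1/(d+1)$. The proof of (10) now applies to every $y\in R^n$, hence to $-y$ as well. So all $h_j$ are affine on $P$, the set $Z$ is a polytope, and Hoffman's bound replaces Lemma 2 with no loss in the exponent. ■

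**Remark.** For $d=1$ all $M_m$ equal $2$, and (5) is a square-root bound of the kind obtained by O.L. Mangasarian and T.-H. Shiau [20] for monotone linear complementarity problems.

We turn to the upper level. Given a second monotone mapping $F$ on $X$, the two-level variational inequality (TLVI) asks for a point of the set

$$S=\mathrm{Sol}(F,Z),\qquad Z=\mathrm{Sol}(G,X).\tag{11}$$

The set $Z$ need not be a polytope, so we introduce Lagrange multipliers before applying Proposition 1 again.

**LEMMA 4** *Let $Y$ be the solution set of a regular convex system $(P,\{h_j\})$ of size $k$, and let $\Phi$ be a polynomial mapping monotone on $P$. There are a polytope $Q=P\times\Lambda$ of dimension at most $k$ and a polynomial mapping $T$ monotone on $Q$ such that:*

*(a) if $(x,\lambda)\in\mathrm{Sol}(T,Q)$, then $x\in\mathrm{Sol}(\Phi,Y)$;*

*(b) for each $z\in Y$ there is $\lambda\in\Lambda$ with $\psi_{T,Q}(z,\lambda)\le g_{\Phi,Y}(z)$.*

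**Proof:** For an empty family, take $Q=P$ and $T=\Phi$. Otherwise, choose among the $h_j$ a basis of their span on $P$, and collect it in a vector $H$ with Jacobian $H'$. Then $h_j=\mu_j^{\mathrm T}H$ on $P$ for some vectors $\mu_j$. Take $\hat x\in P$ with $h_j(\hat x)\le-\sigma<0$ for all $j$. Let $K$ bound $|(x'-x)^{\mathrm T}\Phi(x)|$ for $x,x'\in P$, and fix $L>2K/\sigma$. Define

$$\Lambda=L\,\mathrm{conv}(\{0\}\cup\{\mu_j\}),\qquad T(x,\lambda)=\big(\Phi(x)+H'(x)^{\mathrm T}\lambda,\ -H(x)\big).$$

For $\lambda\in\Lambda$ the function $\lambda^{\mathrm T}H$ is convex on $P$. Thus $T$ is the sum of $(\Phi,0)$ and the saddle operator of a convex-concave function, and it is monotone on $Q$. Its degree is at most $d$.

(a) By convexity, a solution $(x,\lambda)$ satisfies

$$(x'-x)^{\mathrm T}\Phi(x)+\lambda^{\mathrm T}H(x')\ge\lambda^{\mathrm T}H(x)=L\max\{0,\max_jh_j(x)\}\qquad\forall x'\in P.\tag{12}$$

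If $x\notin Y$, the equality forces $\lambda\in L\,\mathrm{conv}\{\mu_j\}$. The left side at $x'=\hat x$ is then at most $K-L\sigma<0$, a contradiction. Hence $x\in Y$, and (12) with $x'\in Y$ proves (a).

(b) By the multiplier rule under Slater's condition ([15], Theorem 28.2), there are $\theta_j\ge0$ with

$$(z-x)^{\mathrm T}\Phi(z)-\sum_j\theta_jh_j(x)\le g_{\Phi,Y}(z)\qquad\forall x\in P.$$

Taking $x=\hat x$ gives $\sigma\sum\theta_j\le2K$, so $\lambda=\sum\theta_j\mu_j$ lies in $\Lambda$. For $(x,\lambda')\in Q$, monotonicity of $\Phi$ and convexity of $\lambda'^{\mathrm T}H$ give

$$\big((z,\lambda)-(x,\lambda')\big)^{\mathrm T}T(x,\lambda')\le(z-x)^{\mathrm T}\Phi(z)-\lambda^{\mathrm T}H(x)+\lambda'^{\mathrm T}H(z)\le g_{\Phi,Y}(z).$$

This proves (b). ■

**PROPOSITION 2** *Let $X$ be a polytope of dimension at most $n$, where $n\ge1$, and let $G$, $F$ be polynomial mappings monotone on $X$. Then*

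$$\mathrm{dist}(x,S)\lesssim\big(\psi_{G,X}(x)+\max\{0,g_{F,Z}(x)\}\big)^{1/N}\qquad\forall x\in X.\tag{13}$$

*If both mappings are monotone on an open convex set containing $X$, then $N$ can be replaced by $(d+1)^2$.*

**Proof:** Denote the sum in parentheses by $\delta$. Take $m$ from Proposition 1, and let $z$ be the projection of $x$ onto $Z$. Then $\|x-z\|\lesssim\delta^{1/M_m}$. Since $g_{F,Z}$ is Lipschitz on $X$, also $g_{F,Z}(z)\lesssim\delta^{1/M_m}$.

Apply Lemma 4 to $F$ and to the regular system describing $Z$. The resulting polytope $Q$ has dimension at most $n-m$. Proposition 1 for $T$ and $Q$, together with (a) and (b), gives

$$\mathrm{dist}(z,S)\lesssim g_{F,Z}(z)^{1/M_{n-m}}\lesssim\delta^{1/(M_mM_{n-m})}.$$

If $m$ or $n-m$ is odd, then $M_mM_{n-m}=(d+1)M_{n-1}=N$. If both are even, the product equals $4d^{n/2}$, which is at most $N$ because $4d\le(d+1)^2$. This proves (13).

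Under the additional assumption, $Z$ is a polytope, and we apply the last assertion of Proposition 1 first to $G$ on $X$ and then to $F$ on $Z$. ■

## 3. Penalty Function Method

Now let $X\subset R^n$ be any non-empty closed convex set, with $Z$ and $S$ given by (11). For $\varepsilon>0$, the penalized problem of [1] has the solution set

$$S_\varepsilon=\mathrm{Sol}(G+\varepsilon F,\,X).$$

**PROPOSITION 3** *Let $G$ and $F$ be continuous and monotone on $X$, and let $S$ be non-empty and bounded.*

*(i) The set $S_\varepsilon$ is non-empty for all small $\varepsilon>0$, and $\sup_{x\in S_\varepsilon}\mathrm{dist}(x,S)\to0$ as $\varepsilon\to0$. If $F$ is strictly monotone, then $S$ and these sets $S_\varepsilon$ are singletons.*

*(ii) If $X$ is a polyhedron and $G$, $F$ are polynomial of degree at most $d$, then there is a constant $C$, depending on the data, such that for all small $\varepsilon>0$*

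$$\mathrm{dist}(x_\varepsilon,S)\le C\varepsilon^{1/N(n,d)}\qquad\forall x_\varepsilon\in S_\varepsilon.\tag{14}$$

*(iii) If, in (ii), both mappings are monotone on an open convex set containing $X$, then (14) holds with the exponent $1/(d+1)^2$.*

**Proof:** We begin with a localization fact. Let $\Phi$ be continuous and monotone on a closed convex set $Y$, and let $B$ be a closed cube whose interior meets $\mathrm{Sol}(\Phi,Y)$. Then

$$\mathrm{Sol}(\Phi,Y\cap B)=\mathrm{Sol}(\Phi,Y)\cap B.$$

Indeed, the two sets coincide within $\mathrm{int}\,B$, because a local solution of a variational inequality over a convex set is a global one. Both are closed and convex and meet $\mathrm{int}\,B$, so each is the closure of its part in $\mathrm{int}\,B$.

Choose $B$ with $S\subset\mathrm{int}\,B$, and put $X'=X\cap B$. Applying this fact twice, we see that the TLVI over $X'$ has the lower-level solution set $Z'=Z\cap B$ and the same solution set $S$.

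The set $S'_\varepsilon=\mathrm{Sol}(G+\varepsilon F,X')$ is non-empty. For $x\in S'_\varepsilon$ and $y\in X'$,

$$(x-y)^{\mathrm T}G(x)\le-\varepsilon\,(x-y)^{\mathrm T}F(x).$$

If $y\in Z'$, the left side is non-negative by monotonicity. As in [1] and [3], it follows that

$$g_{G,X'}(x)\lesssim\varepsilon,\qquad g_{F,Z'}(x)\le0\qquad\forall x\in S'_\varepsilon.\tag{15}$$

By continuity, all limit points of these sets as $\varepsilon\to0$ lie in $S$. Since $X'$ is compact, $\sup_{x\in S'_\varepsilon}\mathrm{dist}(x,S)\to0$.

For small $\varepsilon$ we thus have $S'_\varepsilon\subset\mathrm{int}\,B$, whence $S_\varepsilon\cap B=S'_\varepsilon$. The convex set $S_\varepsilon$ meets $B$ but not its boundary, so $S_\varepsilon=S'_\varepsilon$. A strictly monotone variational inequality has at most one solution, and (i) follows.

In (ii) and (iii), the set $X'$ is a polytope, and it suffices to combine (4), (15) and Proposition 2. ■

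**Remark.** Under the hypotheses of [1] the set $S$ is a singleton, so (i) contains Proposition 2 of that paper. Part (i) needs only a localization of the known argument; the new content lies in the rates.

**Remark.** Nonlinear constraints can be admitted. Let $X=\{x\in P:h_j(x)\le0,\ j=1,\dots,l\}$, where $P$ is a polyhedron and the polynomials $h_j$ are convex on $P$ and all negative at some $\hat x\in P$. Suppose that $G$, $F$ are polynomial and monotone on $P$, and that $S$ is non-empty and bounded. Then (14) holds with $N(n+l,d)$.

To see this, choose $B$ to contain $\hat x$ as well, and apply Lemma 4 to $G$ and $(P\cap B,\{h_j\})$. By (a) and (b), the set $\mathrm{Sol}(T,Q)$ projects onto $Z'$. Hence the solutions of the TLVI over $Q$ with the mappings $T$ and $(F,0)$ project onto $S$. By (b) and (15), each $x_\varepsilon$ has a lift to $Q$ at which the sum in (13) is $O(\varepsilon)$, and Proposition 2 applies.

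## 4. An Example

We adapt the chain of inequalities $x_i^d\le x_{i+1}$, familiar from the theory of error bounds [13]. Let $e$ denote the first unit vector. Define polynomial mappings $A_m:R^m\to R^m$ by

$$A_1(p)=p^d,\qquad A_2(p,q)=(dqp^{d-1},\ q-p^d),$$

$$A_{m+2}(p,q,w)=\big(dqp^{d-1},\ w_1-p^d,\ A_m(w)-qe\big).$$

They are monotone on the non-negative orthant, since $(dqp^{d-1},-p^d)$ is the saddle operator of $qp^d$ and the coupling between $q$ and $w_1$ is skew-symmetric.

The system $u\ge0$, $A_m(u)\ge0$, $u^{\mathrm T}A_m(u)=0$ has only the zero solution. This is immediate for $m=1,2$. For $u=(p,q,w)$ we have

$$u^{\mathrm T}A_{m+2}(u)=(d-1)qp^d+w^{\mathrm T}A_m(w),$$

with both terms non-negative. A solution therefore has $w=0$ by induction, and then $A_{m+2}(u)\ge0$ forces $p=q=0$. Since solution sets are convex, $\mathrm{Sol}(A_m,[0,1]^m)=\{0\}$.

Put $c_1=1$, $c_2=d$, $c_{m+2}=dc_m$, and define the curves

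$$\gamma_1(t)=t,\qquad\gamma_2(t)=(t,t^d),\qquad\gamma_{m+2}(t)=\big(t,\ c_mt^{d(M_m-1)},\ \gamma_m(t^d)\big).$$

For small $t>0$, the point $\gamma_m(t)$ lies in $[0,1]^m$ and has first coordinate $t$. By induction,

$$\|\gamma_m(t)\|\lesssim t,\qquad A_m(\gamma_m(t))=c_mt^{M_m-1}e.\tag{16}$$

Now let $n=m+k$ with $m,k\ge1$. On $X=[0,1]^m\times[0,1]^k$, consider the monotone mappings

$$G(w,v)=\big(A_m(w),\,0\big),\qquad F(w,v)=\big(w-(1-v_1)e,\ A_k(v)-w_1e\big).$$

Here $Z=\{0\}\times[0,1]^k$ and $S=\{0\}$. For $k=1$ the mapping $F$ is strictly monotone, and all hypotheses of [1] hold.

We first test the error bound. Take $k=1$ and $x=(\gamma_{n-1}(t),v)$ with $v=(t/2)^{1/(d+1)}$. For small $t$ we have $v^d>t$, and (16) gives

$$\psi_{G,X}(x)\le g_{G,X}(x)=c_{n-1}t^{M_{n-1}},\qquad g_{F,Z}(x)=\|\gamma_{n-1}(t)\|^2-t+v^{d+1}\le0.$$

On the other hand, $\mathrm{dist}(x,S)\ge(t/2)^{1/(d+1)}$. Thus *the exponent $1/N$ in (13) cannot be increased for any $n\ge2$, $d\ge1$, even if $F$ is strictly monotone*. For $n=2$ and odd $d$, both mappings are monotone on the whole plane. So the exponent $1/(d+1)^2$ in Proposition 2 is also exact for odd $d$.

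Next we test the penalized solutions. Let $\eta>0$ be small, let $0\le\theta\le2\eta$, and let $w$ solve the variational inequality for $A_m(w)+\theta w-\eta e$ over $[0,1]^m$. Choose $t$ with $c_mt^{M_m-1}=\eta/2$, and write $\gamma=\gamma_m(t)$. By monotonicity and $w^{\mathrm T}\gamma\ge0$,

$$0\le(\gamma-w)^{\mathrm T}\big(A_m(\gamma)+\theta\gamma-\eta e\big)\le-\frac\eta2\,(t-w_1)+2\eta\|\gamma\|^2.$$

Hence

$$w_1\ge t-4\|\gamma\|^2\gtrsim\eta^{1/(M_m-1)}.\tag{17}$$

By Proposition 3, every $x_\varepsilon=(w,v)\in S_\varepsilon$ is close to the origin for small $\varepsilon$. Apply (17) to the first block with $\theta=\varepsilon$ and $\eta=\varepsilon(1-v_1)$. Then apply it to the second block with $k$ in place of $m$, $\theta=0$ and $\eta=w_1$. We obtain

$$\mathrm{dist}(x_\varepsilon,S)\ge v_1\gtrsim\varepsilon^{1/N'},\qquad N'=(M_m-1)(M_k-1).$$

For odd $k$ we have $M_mM_k=N$, so that

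$$\frac{N'}{N}=\Big(1-\frac1{M_m}\Big)\Big(1-\frac1{M_k}\Big).$$

If $d\ge2$ and $k$ is an odd number nearest to $n/2$, this ratio tends to one as $n\to\infty$. Thus *the exponent in (14) is asymptotically exact*. The choice $k=1$ shows that, for every $n\ge2$, it cannot be increased by a factor greater than four even under the hypotheses of [1].

For fixed $n$ and $d$, the best exponent for exact penalized solutions lies between $1/N$ and $1/N'$. We have not determined it.
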